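# The Plateau at Blum's Saddle Points: its length depends on the number of hidden units

Claude

*Autonomous unpublished manuscript*

## Abstract

*Sprinkhuizen-Kuyper and Boers [13] showed that the points which Blum [4] took for local minima of a sigmoid XOR network are saddle points. We ask how long gradient flow, started at distance $\varepsilon$ from such a point, stays at its error level. For the point with zero weights we treat every finite training set with two equally frequent desired outputs, and $H$ hidden layers of which none is narrower than the last. For almost all initial hidden weights, and output weights that are small compared with them, the time has order $\varepsilon^{-\kappa}$ with $\kappa=\max(k+H-2,\ 2k-2d-2)$, provided $k+H\ge3$. Here $k$ is the lowest odd degree at which polynomials correlate with the task, and $d$ is the lowest odd degree at which they outnumber the units of the last hidden layer. For $n$-bit parity and one hidden layer, the exponent falls in steps from about $2n$ to about $n$ as the width grows from $n$ to about $2^{n-1}$. At the other points of Blum's line, in his network with 5 weights, a small isotropic perturbation is trapped forever with probability tending to $\arctan(\sqrt2)/\pi$.*

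## Introduction

The error surface of a neural network can have stationary points that are not minima, but near which learning is very slow. The error then stays on a *plateau*. For training, the length of this plateau matters as much as the type of the stationary point.

Blum [4] described a line of stationary points of a symmetrical XOR network, on which all patterns get the same output, and stated that they are local minima. Sprinkhuizen-Kuyper and Boers [13] proved that they are saddle points. They found a decisive derivative of order four at the point with output weight $w=0$, and one of order three at the other points. The Hessian has no negative eigenvalue there, so results on strict saddle points, such as that of Lee et al. [10], do not apply. We ask how long gradient descent takes to get away. The point with $w=0$ is of special interest: it exists for every network, and it is where training from small weights begins.

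The known answers for small initial weights are given by the order of the saddle point. Kumar and Haupt [7] treat homogeneous networks. Rawal and DeWeese [12] prove that $r\ge3$ small layers of smooth units give a time of order $\varepsilon^{-(r-2)}$, assuming that the desired output is correlated with a linear function of the inputs. This excludes XOR and parity. For one hidden layer, Kunin et al. [8] propose that small units evolve independently, which gives a time $\varepsilon^{-(j-2)}$ if their correlation with the task has order $j$. They prove their scheme correct for diagonal linear networks. Turnbull et al. [14] estimate learning times for monomials from a simplified differential equation.

We determine the exponent for tasks of any degree and for any width, when the output weights start small compared with the hidden weights and no hidden layer is narrower than the last (theorem 1). In our setting this recovers the exponent of [12] for linearly correlated tasks. In general the exponent is *not* given by the order of the saddle point. It can be nearly twice as large, and it depends on the width. For one hidden layer that is narrow compared with the number of Boolean inputs, the same law holds with high probability when all weights start on the same scale (theorem 2). At Blum's points with $w\ne0$ the plateau is infinite with an explicit probability (theorem 3).

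Several ideas come from elsewhere. Singular values graded by polynomial degree are familiar from flat kernels [1]. Our $k$ is a version of the information exponent [2]. A doubling of an exponent, there that of the input dimension, occurs in [3] when the outer function is fitted infinitely fast. Stationary sets consisting partly of minima and partly of saddle points were found by Fukumizu and Amari [6], and the motion near them was studied by Wei et al. [15].

## What is wrong with counting derivatives?

This section is only an explanation. Take one hidden unit with weights of size $\varepsilon$ and output weight $w$. Its correlation with the task lowers the error by about $w\varepsilon^k$. This suggests that the error can fall by $\varepsilon^{k+1}$ within distance $\varepsilon$, and that leaving takes a time $\varepsilon^{-(k-1)}$.

However, the unit also adds a useless linear function to the output, which costs about $w^2\varepsilon^2$. For XOR, where $k=3$, the two terms have the same order at $w\approx\varepsilon$. For larger $k$ the cost holds $w$ down to $\varepsilon^{k-2}$, and the error falls by only $\varepsilon^{2k-2}$. Several units can cancel each other's useless parts, but only as many of them as there are units. So the width enters the exponent.

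## The proof of the plateau lengths

Let $\sigma(s)=1/(1+e^{-s})$, and let $X\subset\mathbb R^n$ be a finite set of patterns. The desired output $t(x)$ takes two different values $t_1,t_2\in[0,1]$, each on half of $X$. We consider two kinds of networks.

- A *free network* has $H\ge1$ fully connected hidden layers of sigmoid units with thresholds. The last of them has $m$ units $h_1,\dots,h_m$, and no hidden layer has fewer.
- A *symmetrical network* has $X=\{0,1\}^n$, a desired output that is invariant under permutations of the inputs, $H=1$, and $m$ groups of $n$ units:
$$h_j(x)=\sum_{i=1}^n\sigma\Big(-L_{1j}+w_{1j}x_i+w_{2j}\sum_{i'\ne i}x_{i'}\Big).$$
For XOR and $m=1$ this is Blum's network.

The input of the output unit and the error are
$$A(x)=-L+\sum_{j=1}^m v_jh_j(x),\qquad E=\sum_{x\in X}e_x(A(x)),\qquad e_x(A)=\tfrac12(\sigma(A)-t(x))^2 .$$
The independent weights follow the gradient flow of $E$. We denote time by $\tau$.

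Put $p=(t_1+t_2)/2=\sigma(A_0)$, and let $E_0$ be the error of the constant output $p$. We write $F=E-E_0$, $g=A-A_0$ and $r=p(1-p)(t-p)$. Taylor's formula gives
$$F=-\langle r,g\rangle+Q(g),\tag{1}$$
where $\langle r,g\rangle=\sum_xr(x)g(x)$ and $Q$ contains the terms of degree at least two in $g$. We have
$$e_x''(A_0)=p(1-p)\big[p(1-p)+(p-t(x))(1-2p)\big]>0,$$
because $|p-t(x)|\le\min(p,1-p)$ and $|1-2p|<\max(p,1-p)$. So for small $g$ the Hessian of $Q$ is diagonal, with entries between two positive constants. In particular $Q(g)\asymp|g|^2$, and $\nabla Q(g)=\Lambda g$ with a diagonal matrix $\Lambda=\Lambda(g)$ of the same kind. The sign $\asymp$, like $c$ and $C$, stands for positive constants that do not depend on $\varepsilon$.

The *plateau length* $T$ is the first time at which $F\le-\eta$. Here $\eta$ is any fixed number in $(0,\eta_0]$, with $\eta_0$ as in lemma 1 below.

Let $\theta$ be the vector of hidden weights and thresholds, and let $v=(v_0,\dots,v_m)$ with $v_0=-L-A_0$. The point $(v,\theta)=0$ is Blum's point with $w=0$. If $t_1+t_2=1$, all its weights and thresholds are zero.

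Let $P_\ell$ be the space of functions on $X$ given by polynomials of degree at most $\ell$. For symmetrical networks we take only symmetric polynomials. Define

- $k$ as the least odd $\ell$ such that $r$ is not orthogonal to $P_\ell$;
- $d$ as the least odd $\ell$ with $\dim P_\ell>m$, and $d=\infty$ if there is none.

**Theorem 1.** *Suppose $k+H\ge3$, and put*
$$\kappa=\max(k+H-2,\ 2k-2d-2).$$
*For almost every $\bar\theta$ there is a $\delta>0$ such that, for small $\varepsilon$, all trajectories starting within distance $\delta\varepsilon$ of $(v,\theta)=(0,\varepsilon\bar\theta)$ have $T\asymp\varepsilon^{-\kappa}$.*

Consider $n$-bit parity with $H=1$. Then $k$ is the odd number among $n$ and $n+1$. For XOR we get $\kappa=2$ at every width. For $n\ge4$, a free network with $m\le n$ has $\kappa=2k-4$.

The smallest value $\kappa=k-1$ requires $d\ge(k-1)/2$. A free network needs $(\tfrac12-o(1))2^n$ hidden units for this. With Blum's symmetry $\dim P_\ell=\min(\ell,n)+1$, and $\lfloor n/2\rfloor$ groups are enough. Table 1 gives an example. Note also that the term $2k-2d-2$ does not depend on $H$: while it dominates, extra layers leave the exponent unchanged.

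**Table 1: The exponent for 9-bit parity with one hidden layer**

| $\kappa$ | free network: hidden units | symmetrical network: groups of 9 units |
|---|---|---|
| 14 | 1 to 9 | 1 |
| 10 | 10 to 129 | 2 or 3 |
| 8 | 130 or more | 4 or more |

**Theorem 2.** *Consider a free network with $X=\{-1,1\}^n$, $H=1$, $k\ge5$ and $m\le n/5$. Start in $\varepsilon(\bar v,\bar\theta)$, where all coordinates of $(\bar v,\bar\theta)$ are independent standard normal variables. With probability at least $1-Ce^{-cn}$, for absolute constants $c$ and $C$, the vector $(\bar v,\bar\theta)$ is such that $T\asymp\varepsilon^{-(2k-4)}$ as $\varepsilon\to0$.*

**Theorem 3.** *In Blum's network, let $q^*$ be a point with $L_1=w_1=w_2=0$, $\sigma(w-L)=p$ and $w\ne0$. Start in $q^*+\varepsilon\bar q$. There is an open cone in $\mathbb R^5$, of standard normal measure $\arctan(\sqrt2)/\pi\approx0.304$, with the following properties. For $\bar q$ in the cone and small $\varepsilon$, the trajectory converges to a local minimum with error $E_0$, so $T=\infty$. For almost every other $\bar q$ we have $T\asymp1/\varepsilon$.*

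We first prove two general lemmas, then treat $w=0$, and finally $w\ne0$. In both lemmas $F(q)$ is analytic near $q=0$, with $F(0)=0$, $\nabla F(0)=0$ and a positive semidefinite Hessian at $0$. Along a trajectory the element of length is $-dF/|\nabla F|$.

We use two results of Łojasiewicz [11]:

- If $0$ is in the closure of a set given by finitely many strict analytic inequalities, then an analytic curve $q(s)$ with $q(0)=0$ lies in that set for small $s>0$.
- There is an $a<1$ such that $|\nabla F|\ge c|F|^a$ near $0$.

The first step of the next proof is a form of the Bochnak–Łojasiewicz inequality; compare [9].

**Lemma 1.** *There are $R,\eta_0>0$ such that a trajectory starting in $q_0$, with $|q_0|\le R/2$ and $F(q_0)<0$, reaches $F\le-\eta_0$ within time $|q_0|^2/|F(q_0)|$.*

*Proof.* Where $F<0$, put $J=|q|\,|\nabla F|/|F|$. We claim that $J\ge5/2$ on some ball $|q|\le R$. Otherwise there is an analytic curve from $0$ on which $F<0$ and $J<5/2$. On it $|q(s)|\sim a_1s^i$ and $F\sim-a_2s^j$. Since $F\ge-C|q|^3$, we have $j\ge3i$. Now $|\nabla F|\ge|dF/ds|/|q'(s)|$ gives $\liminf J\ge j/i\ge3$, a contradiction.

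As long as the trajectory is in this ball,
$$\frac{d}{d\tau}\frac{|q|^2}{|F|}\le2J-J^2\le-\frac54 .$$
So it leaves the ball within the stated time. By then its length is at least $R/2$. For small $R$, the gradient inequality bounds this length by $C|F|^{1-a}$, with $F$ taken at the exit point. Hence $|F|\ge\eta_0$ there. ∎

Let $N$ be the kernel of the Hessian. For small $\xi\in N$, the function $F$ has a unique minimum near $0$ on $\xi+N^\perp$. By the implicit function theorem it lies at $\xi+\psi(\xi)$, with $\psi$ analytic and $\psi=O(|\xi|^2)$. Suppose that the *reduced error* $\tilde f(\xi)=F(\xi+\psi(\xi))$ has as its leading term a form $f$ of degree $j\ge3$. The next lemma is a standard separation of fast and slow variables.

**Lemma 2.** *Let $\bar\xi(s)$, $0\le s\le S$ with $S>0$, be the gradient trajectory of $f$ in $N$ that starts in the orthogonal projection of $\bar q$. At time $S\varepsilon^{2-j}$, the trajectory of $F$ that starts in $\varepsilon\bar q$ satisfies $q/\varepsilon\to\bar\xi(S)$ and $F/\varepsilon^j\to f(\bar\xi(S))$ as $\varepsilon\to0$.*

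*Proof.* Write $q=\xi+\psi(\xi)+\zeta$ with $\zeta\in N^\perp$. Then $F=\tilde f(\xi)+Z(\xi,\zeta)$, where $Z$ and $\partial_\xi Z$ are $O(|\zeta|^2)$ and $\langle\zeta,\partial_\zeta Z\rangle\ge c|\zeta|^2$. While $|q|\le C\varepsilon$,
$$\dot\xi=-\nabla\tilde f-\partial_\xi Z+\psi'^{\,T}\partial_\zeta Z=-\nabla f(\xi)+O(\varepsilon^j+\varepsilon|\zeta|),$$
$$\dot\zeta=-\partial_\zeta Z-\psi'\dot\xi=-\partial_\zeta Z+O(\varepsilon^j+\varepsilon^2|\zeta|).$$
The second equation gives $|\zeta|\le C\varepsilon e^{-c\tau}+C\varepsilon^j$. So the error term in the first has integral $O(\varepsilon^2)$ up to time $S\varepsilon^{2-j}$.

Gronwall's inequality, in the time $s=\varepsilon^{j-2}\tau$, now gives $\xi/\varepsilon=\bar\xi(s)+O(\varepsilon)$. This also keeps $|q|\le C\varepsilon$ valid. At the final time $\zeta=O(\varepsilon^j)$, and both limits follow. ∎

## Points with *w* = 0

We have $g=\Phi(\theta)v$, where the matrix $\Phi$ has columns $1,h_1,\dots,h_m$. We call $\ell=0,1,3,5,\dots$ the *levels*. Let $V_0=P_0$. For odd $\ell$, let $V_\ell$ be the orthogonal complement in $P_\ell$ of the space $P$ of the previous level. Only finitely many $V_\ell$ are non-zero. Let $\Pi_\ell$ be the orthogonal projection on $V_\ell$. By the definition of $k$, $\Pi_\ell r=0$ for $\ell<k$ and $\Pi_kr\ne0$.

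Put $\lambda(0)=0$ and $\lambda(\ell)=\ell+H-1$ for odd $\ell$. We abbreviate
$$K=\lambda(k)\ge2,\qquad D=\lambda(d),\qquad d'=\min(d,k),\qquad \mu=\kappa+2=\max(K+1,\ 2K-2D).$$

**Lemma 3.** *There are linear maps $M_\ell(\theta):\mathbb R^{m+1}\to V_\ell$, polynomial in $\theta$, such that*
$$\Pi_\ell\Phi(\varepsilon\theta)=\varepsilon^{\lambda(\ell)}\big(M_\ell(\theta)+O(\varepsilon)\big)\tag{2}$$
*uniformly for bounded $\theta$. Write $M_{\le\ell}$ and $M_{<\ell}$ for the corresponding sums of these maps. Almost every $\theta$ is regular, by which we mean:*

*(a) $M_{\le\ell}$ has rank $\min(m+1,\dim P_\ell)$ for every level $\ell$;*

*(b) the linear form $\langle r,M_k\,\cdot\,\rangle$ does not vanish on the kernel of $M_{<d'}$.*

*Proof.* For $\ell=0$, (2) holds because the columns of $\Phi(0)$ are constant. Note that $M_0$ is non-zero in the column of $v_0$, while all other $M_\ell$ vanish there.

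First let $H=1$. We have $\sigma(s)=\frac12+\sum_{\ell\text{ odd}}c_\ell s^\ell$, with all $c_\ell\ne0$. Hence
$$h_j(\varepsilon\theta)=h_j(0)+\sum_{\ell\text{ odd}}c_\ell\,\varepsilon^\ell\varphi_\ell(\theta_j),$$
where $\theta_j$ contains the weights of $h_j$, and $\varphi_\ell(\theta_j)\in P_\ell$ is homogeneous of degree $\ell$ in $\theta_j$. This gives (2), with $c_\ell\Pi_\ell\varphi_\ell(\theta_j)$ as column $j$ of $M_\ell$.

As $\theta_j$ varies, the functions $\varphi_\ell(\theta_j)$ span $P_\ell$. In a free network they are the powers $(b+u\cdot x)^\ell$. In a symmetrical network they include $n(b+u\sum_ix_i)^\ell$.

Choose linearly independent vectors $f$ from the spaces $V_\ell$ with $\ell$ odd. The corresponding polynomials $\langle f,\varphi_\ell(\cdot)\rangle$ are linearly independent. For equal $\ell$ this follows from the spanning property, and for different $\ell$ the degrees differ. Any $i$ independent functions have a non-singular matrix of values at some $i$ points. So if we choose at most $m$ vectors $f$, the corresponding rows of $M$, together with the row of level $0$, are independent for some $\theta$. A polynomial minor is then non-zero, so they are independent for almost every $\theta$.

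For (a), choose $\min(m,\dim P_\ell-1)$ vectors from $V_1,\dots,V_\ell$. For (b), choose bases of the $V_\ell$ with $0<\ell<d'$, which have at most $m-1$ elements in all, and add $\Pi_kr$.

Now let $H>1$. Fix $I$ such that $P_I$ contains all functions on $X$. Say that a function depending on $\varepsilon$ has *type* $s$ if it is a sum of terms $f_i\in P_i$, $0\le i\le I$, with $f_i=O(\varepsilon^{s+i})$. Types add under multiplication, and every function that is $O(\varepsilon^{s+I})$ has type $s$. For odd $\ell$, the projection $\Pi_\ell$ of a function of type $s$ is $O(\varepsilon^{s+\ell-1})$.

Let $\varepsilon W_i$ be the weight matrix of layer $i$. We write the output of layer $i$ as a bounded vector independent of $x$, plus a vector $y_i$. For $i=1$ we subtract $\frac12$ from each unit, so $y_1$ has type $0$.

Suppose that $y_i$ has type $i-1$. The input of a unit in layer $i+1$ is $\beta+\xi$. Here $\beta=O(\varepsilon)$ is independent of $x$, and $\xi$ is a component of $\varepsilon W_{i+1}y_i$, so it has type $i$. We have $\sigma'(\beta)=\frac14+O(\varepsilon^2)$ and $\sigma''(\beta)=O(\varepsilon)$. Since $2i+1\ge i+2$ and $3i\ge i+2$, Taylor's formula shows that $\sigma(\beta+\xi)-\sigma(\beta)-\xi/4$ has type $i+2$. We take $y_{i+1}$ to have components $\sigma(\beta+\xi)-\sigma(\beta)$; it has type $i$. By induction,
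$$y_H=(\varepsilon/4)^{H-1}W_H\cdots W_2\,y_1+(\text{terms of type }H+1).$$
This proves (2). No layer has fewer than $m$ units, so the $W_i$ can be chosen such that their product selects $m$ units of the first layer. The minors needed for (a) and (b) then reduce to those for $H=1$, so they are not identically zero. ∎

By (2), $|\Phi(\theta)^Tr|\le C|\theta|^K$ near $0$. So (1) gives $F\ge-C|(v,\theta)|^3$, and lemmas 1 and 2 apply at this point.

**Lemma 4.** *Let $\bar\theta$ be regular. There are $\rho\in(0,1]$ and $c_1>0$ such that, for small $\varepsilon$, the following hold in the region $|v|\le\varepsilon$, $|\theta-\varepsilon\bar\theta|\le\rho\varepsilon$:*

*(i) each non-zero singular value of $\Phi$ is $\asymp\varepsilon^{\lambda(\ell)}$ for some level $\ell$;*

*(ii) $F\ge-C\varepsilon^\mu$;*

*(iii) $|\nabla F|\ge c\,\varepsilon^K$ wherever $F\ge-c_1\varepsilon^\mu$.*

*Proof.* Write $\Pi_\ell\Phi(\theta)=\varepsilon^{\lambda(\ell)}\tilde M_\ell$. Conditions (a) and (b) say that certain matrices have maximal rank. So for small $\rho$ and $\varepsilon$ they hold for the $\tilde M_\ell$, with uniform bounds.

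(i) Let $i\le m+1$, and let $\ell$ be the first level with $\dim P_\ell\ge i$. If there is no such level, the $i$-th singular value is zero. Removing the lower levels from $\Phi$ is a change of rank less than $i$, and it leaves a matrix of norm $O(\varepsilon^{\lambda(\ell)})$. On the other hand $|\Phi v|\ge\varepsilon^{\lambda(\ell)}|\tilde M_{\le\ell}v|$, and $\tilde M_{\le\ell}$ has rank at least $i$. So the $i$-th singular value is $\asymp\varepsilon^{\lambda(\ell)}$. For $d<\infty$, the case $i=m+1$ gives
$$|\Phi v|\ge c\,\varepsilon^D|v|.\tag{3}$$

(ii) If $\mu=K+1$, use $F\ge-C\varepsilon^K|v|$. Otherwise $d<\infty$, and (3) gives
$$F\ge-C\varepsilon^K|v|+c\,\varepsilon^{2D}|v|^2\ge-C\varepsilon^{2K-2D}.$$

(iii) By (b) there is a unit vector $u$ with $\tilde M_{<d'}u=0$ and $\langle r,\tilde M_ku\rangle\ge c$. Hence
$$|\Phi u|\le C\varepsilon^{\min(D,K)},\qquad\langle r,\Phi u\rangle\ge c\,\varepsilon^K .$$
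Put $v^*=\gamma\varepsilon^{\mu-K}u$ with $0<\gamma\le1$, so that $|v^*|\le\varepsilon$. Since $\mu\ge2K-2\min(D,K)$, we get $F(v^*,\theta)\le(-c\gamma+C\gamma^2)\varepsilon^\mu$. Fix $\gamma$ so small that this is at most $-2c_1\varepsilon^\mu$, for some $c_1>0$.

Suppose that $F(v,\theta)\ge-c_1\varepsilon^\mu$, and note that $F$ is convex in $v$. If $\mu=K+1$, convexity gives
$$|\nabla_vF|\ge\frac{c_1\varepsilon^\mu}{|v-v^*|}\ge\tfrac12c_1\varepsilon^K .$$
Otherwise (3) makes $F$ strongly convex in $v$, with modulus $c\,\varepsilon^{2D}$. Then
$$|\nabla_vF|^2\ge c\,\varepsilon^{2D}\big(F(v,\theta)-F(v^*,\theta)\big)\ge c\,\varepsilon^{2K}.\qquad∎$$

**Proof of theorem 1.** Let $\bar\theta$ be regular. We will choose $\delta\le\rho/4$ and $c_2\le c_1$; the constants in the first step do not depend on them.

*Reaching a depth of order $\varepsilon^\mu$.* Let $\tau_1$ be the first time at which $F\le-c_2\varepsilon^\mu$ or the length of the trajectory reaches $\rho\varepsilon/2$. Until then lemma 4 applies, and the speed is at least $c\,\varepsilon^K$. So
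$$\tau_1\le C\varepsilon^{1-K}\le C\varepsilon^{-\kappa}.$$
We show that the length up to $\tau_1$ is at most $C(\delta+c_2)\varepsilon$.

As long as $F\ge0$, convexity in $v$ and $F(0,\theta)=0$ give
$$\frac{d}{d\tau}|v|^2=-2\langle v,\nabla_vF\rangle\le-2F\le0 .$$
So then $|v|\le\delta\varepsilon$, and $|\langle r,\Phi v\rangle|\le C_1\delta\varepsilon^{K+1}$ for some constant $C_1$.

By (iii), the part of the trajectory with $F\le2C_1\delta\varepsilon^{K+1}$ has length at most
$$\frac{2C_1\delta\varepsilon^{K+1}+c_2\varepsilon^\mu}{c\,\varepsilon^K}\le C(\delta+c_2)\varepsilon .$$

On the remaining part, (1) gives $F\asymp|\Phi v|^2\asymp\langle v,Bv\rangle$, where $B=\Phi^T\Lambda\Phi$. We have $\nabla_vF=Bv-\Phi^Tr$, so (iii) and $|\Phi^Tr|\le C\varepsilon^K$ imply $|Bv|\le C|\nabla F|$.

Expand $v$ in orthonormal eigenvectors of $B$. For one of them, with eigenvalue $\beta$ and coefficient $v_\beta$, we have $\beta v_\beta^2\ge cF$. The eigenvalues of $B$ are comparable with those of $\Phi^T\Phi$, so by (i) $\beta\asymp\varepsilon^{2\lambda(\ell)}$ for some level $\ell$. For this level,
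$$F\le C\delta^2\varepsilon^{2\lambda(\ell)+2},\qquad|\nabla F|\ge c\beta|v_\beta|\ge c\,\varepsilon^{\lambda(\ell)}\sqrt F .$$
The level may change along the trajectory, but there are only finitely many, and $F$ decreases. So the length of this part is at most
$$\sum_\ell\int_0^{C\delta^2\varepsilon^{2\lambda(\ell)+2}}\frac{dF}{c\,\varepsilon^{\lambda(\ell)}\sqrt F}\le C\delta\varepsilon .$$

Now fix $\delta$ and $c_2$ so small that the total is less than $\rho\varepsilon/2$. Then $F\le-c_2\varepsilon^\mu$ at time $\tau_1$, at a point within distance $3\rho\varepsilon/4$ of $(0,\varepsilon\bar\theta)$.

*The upper bound.* Lemma 1, applied from time $\tau_1$, gives $T\le\tau_1+C\varepsilon^{2-\mu}\le C\varepsilon^{-\kappa}$.

*The lower bound.* Let $\tau_2$ be the first time at which the trajectory has moved a further distance $\rho\varepsilon/4$. Until then (ii) gives $F\ge-C\varepsilon^\mu>-\eta$, so $T\ge\tau_2$. By the Cauchy–Schwarz inequality,
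$$(\rho\varepsilon/4)^2\le(\tau_2-\tau_1)\int_{\tau_1}^{\tau_2}|\nabla F|^2\,d\tau\le C\varepsilon^\mu(\tau_2-\tau_1).$$
Hence $T\ge c\,\varepsilon^{-\kappa}$. ∎

**Proof of theorem 2.** Here $d=1$ and $\kappa=2k-4$. We show that a short first stage brings the trajectory into the situation of theorem 1. Write $h_j=\sigma(b_j+u_j\cdot x)$, let $U$ be the $m\times n$ matrix with rows $u_j$, and put $w=(v_1,\dots,v_m)$.

The kernel $N$ of the Hessian is given by $v_0+\frac12\sum_jv_j=0$. On it,
$$g=\tfrac14\big(w\cdot b+(U^Tw)\cdot x\big)+O(|q|^4),\qquad q=(v,\theta).$$
A displacement of size $O(|q|^2)$ along $N^\perp$ changes the constant term freely, and changes the rest by $O(|q|^3)$. Since $k\ge5$, we have $\langle r,g\rangle=O(|q|^6)$. Moreover $e_x''(A_0)$ is an affine function of $t(x)$, so it is orthogonal to all $x_i$ and to all $x_ix_{i'}$ with $i\ne i'$. The leading term of the reduced error is therefore
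$$f=\gamma|U^Tw|^2,\qquad\gamma>0 .$$
Along the gradient flow of $f$ in $N$,
$$b'=0,\qquad U'=-2\gamma\,ww^TU,\qquad(|v|^2)'=-4\gamma|U^Tw|^2 .$$

Let $\nu$ be the smallest of the $m$ singular values of $U$. It is locally Lipschitz in time, and $\nu|w|\le|U^Tw|$. So for almost all times
$$|(\nu^2)'|\le2\nu\|U'\|=4\gamma\nu|w|\,|U^Tw|\le4\gamma|U^Tw|^2 .$$
Thus $\nu^2-|v|^2$ does not decrease. This is a variant of the balance between layers in linear networks; see [12].

Suppose that $|\bar v|<\nu(\bar U)$. Then $\nu$ stays bounded away from zero. Since $|w|\asymp|v|$ on $N$, the vector $v$ tends to zero exponentially, and $U$ tends to a matrix $U_\infty$ of rank $m$.

The limit $\theta_\infty=(\bar b,U_\infty)$ satisfies condition (a), because $U_\infty$ has rank $m$. For (b) it is enough that
$$\langle r,(b_1+u_1\cdot x)^k\rangle=\langle r,(u_1\cdot x)^k\rangle+k\,b_1\langle r,(u_1\cdot x)^{k-1}\rangle\ne0$$
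at $\theta_\infty$. The two homogeneous polynomials in $u_1$ on the right are not both zero. The flow of $(v,U)$ does not involve $b$, and it commutes with multiplication of $U$ on the right by an orthogonal matrix. The distribution of $\bar U$ and the event $|\bar v|<\nu(\bar U)$ are invariant under this multiplication. So on this event the first row of $U_\infty$ has a rotation invariant distribution, independent of $\bar b_1$. Hence $\theta_\infty$ is almost surely regular.

Take $\delta$ for $\theta_\infty$ from the proof of theorem 1, and choose $S$ such that $\bar\xi(S)$ is within $\delta/2$ of $(0,\theta_\infty)$. By lemma 2, at time $S\varepsilon^{-2}$ the true trajectory is within $\delta\varepsilon$ of $(0,\varepsilon\theta_\infty)$, and still has $F>-\eta$. Since $\kappa>2$, we get $T\asymp\varepsilon^{-\kappa}$.

Finally, by the Gaussian estimates in [5], each of the inequalities
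$$\nu(\bar U)\ge\sqrt n-\sqrt m-a,\qquad|\bar v|\le\sqrt{m+1}+a$$
fails with probability at most $e^{-a^2/2}$. Take $a=\sqrt n/25$. For $m\le n/5$ and large $n$, the two inequalities imply $|\bar v|<\nu(\bar U)$. Small $n$ are covered by the constant $C$. ∎

## Points with *w* ≠ 0

We prove theorem 3, using Blum's weights $w,w_1,w_2,L,L_1$. Let $w^*\ne0$ be the value of $w$ at $q^*$, and let $q$ denote the displacement from $q^*$. Put
$$a=\frac{w_1+w_2}2,\qquad z=\frac{w_1-w_2}2,\qquad y=L_1-a,\qquad\alpha=-L+2w\sigma(-y)-A_0 .$$
Then $(\alpha,a,z,y,w)$ are analytic coordinates near $q^*$.

The function $\sigma(-y+z)+\sigma(-y-z)-2\sigma(-y)$ is odd in $y$, even in $z$, and zero for $z=0$. So it equals $yz^2\omega(y,z^2)$ with $\omega$ analytic, and $\omega(0,0)=-\sigma'''(0)=\frac18$. On the four patterns,
$$g_{00},\,g_{11}=\alpha+2w\big(\sigma(-y\mp a)-\sigma(-y)\big),\qquad g_{01}=g_{10}=\alpha+wyz^2\omega(y,z^2).$$
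Let $r_1\ne0$ be the value of $r$ on the patterns $00$ and $11$. On the other two it is $-r_1$. So (1) becomes
$$F=Q(g)+2r_1wy\big(z^2\omega(y,z^2)-a^2\omega(y,a^2)\big).$$

Hence $F=F_0+z^2G$, with $F_0=F|_{z=0}$ and $G$ analytic. The function $F_0$ vanishes together with its gradient where $\alpha=a=0$, and its Hessian in $(\alpha,a)$ is positive definite near $q^*$. Moreover
$$G=\gamma y+O(|q|^2),\qquad\gamma=r_1w^*/4\ne0 .$$

The kernel $N$ is the three-dimensional space on which $a$ and the linear part of $\alpha$ vanish. On it $F=\gamma yz^2+O(|q|^4)$. The correction $\psi$ changes $F$ by only $O(|q|^4)$, so $f=\gamma yz^2$. This is the third order term found in [13].

The linear forms $y$ and $z$ are orthogonal on $N$. So there are orthonormal coordinates $(Y,Z,V)$ on $N$, with $Y$ a positive multiple of $\gamma y$ and $Z$ a multiple of $z$, in which $f=\gamma'YZ^2$ with $\gamma'>0$. The gradient flow of $f$ is
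$$Y'=-\gamma'Z^2,\qquad Z'=-2\gamma'YZ,\qquad V'=0,$$
and it conserves $2Y^2-Z^2$.

Our cone consists of those $\bar q$ whose projection on $N$ satisfies $|Z|<\sqrt2\,Y$. In the $(Y,Z)$ plane this is a sector of angle $2\arctan\sqrt2$, so its normal measure is $\arctan(\sqrt2)/\pi$.

*Outside the cone.* We may assume $Z\ne0$ and $Z^2\ne2Y^2$. Either $Y<0$ at the start, or $Z^2-2Y^2$ is a positive constant. In the second case $Y'$ stays below a negative constant and the solution is bounded while $Y\ge0$, so $Y$ becomes negative. In both cases $f(\bar\xi(S))<0$ for some $S>0$.

By lemma 2, at time $S/\varepsilon$ we have $|q|\le C\varepsilon$ and $-C\varepsilon^3\le F\le-c\,\varepsilon^3$. So $T\ge S/\varepsilon$, and lemma 1 gives $T\le C/\varepsilon$.

*Inside the cone.* Now $\bar\xi(s)$ tends to a point $\xi_\infty$ with $Y>0$ and $Z=0$, so $f(\bar\xi(s))\to0$. Fix $\rho>0$ so small that $\gamma y\ge c\,\varepsilon$ on the ball $\mathcal B$ with centre $\varepsilon\xi_\infty$ and radius $\rho\varepsilon$. For small $\varepsilon$ we have $G\asymp\varepsilon$ on $\mathcal B$, and therefore
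$$F\asymp\alpha^2+a^2+\varepsilon z^2\ge0 .$$

Apply the vector field $\mathcal V=\alpha\partial_\alpha+a\partial_a+z\partial_z$. On $\mathcal B$ we have $\mathcal VF_0\ge F_0$ and $\mathcal VG=O(\varepsilon^2)$, so
$$\mathcal VF\ge F_0+z^2\big(2G-C\varepsilon^2\big)\ge F .$$
The length of $\mathcal V$ is at most $C\sqrt{F/\varepsilon}$. It follows that $|\nabla F|\ge c\sqrt{\varepsilon F}$ on $\mathcal B$. So a trajectory starting at error level $F$ has length at most $C\sqrt{F/\varepsilon}$ for as long as it stays in $\mathcal B$.

Choose $S$ large. By lemma 2, at time $S/\varepsilon$ the trajectory is within $\rho\varepsilon/3$ of the centre of $\mathcal B$, and $F/\varepsilon^3$ is so small that the remaining length is less than $\rho\varepsilon/3$. The trajectory therefore stays in $\mathcal B$ and converges to a stationary point in its interior. There $F=0$, by the gradient bound. Since $F\ge0$ on $\mathcal B$, this point is a local minimum with error $E_0$. ∎

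So although no point of Blum's line is a local minimum, each of its points with $w\ne0$ is a limit of local minima with exactly the error that he gave.

## Conclusion

For the networks and training sets considered here, with $k+H\ge3$, gradient flow leaves the saddle point with zero weights in a time of order $\varepsilon^{-\max(k+H-2,\ 2k-2d-2)}$. This holds for almost all initial hidden weights of size $\varepsilon$, if the output weights start small compared with them. For one hidden layer, the order of the saddle point gives the right exponent exactly when $2d\ge k-1$. On parity this takes exponentially many free hidden units, but only $\lfloor n/2\rfloor$ groups with Blum's symmetry.

Near the other points of his line, Blum's network is trapped with probability tending to $\arctan(\sqrt2)/\pi$, whatever the values of $w$, $t_1$ and $t_2$.

For output weights as large as the hidden weights, we have proved the law with high probability only in the case of theorem 2. We have not treated finite learning rates or online training.
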